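# Optimal solvers for complex symmetric linear systems with a prescribed order of products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system $(B+iC)x=b$ is studied when the products with $B$ and with $C$ are counted separately, and an interval containing the spectrum of each matrix is known. For every order of the products that is fixed in advance, the least worst-case relative error, over all dimensions and in exact arithmetic, is given exactly by a small convex program. A short recurrence without inner products comes arbitrarily close to this error. No method that follows the same order does better, even with blocks of vectors and randomization. The result holds for linear combinations of any number of Hermitian matrices.

The order is then optimized. For a real positive definite sum of two matrices, the best rate is found for every integer ratio of the two counts. Alternating the products gives the Chebyshev rate of the worse summand alone. In the limit of ill conditioning and widely different norms, the optimal counts exceed those of the separate summands by the factors $1/\sin\alpha$ and $\alpha/\sin\alpha$, with $0<\alpha\le\pi/2$, and a polynomial preconditioner attains this curve. For positive semidefinite $B$ and $C$, the complex problem is reduced to the real one in the ill-conditioned limit.

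## 1. Introduction

This paper concerns the linear system $Ax=b$ with $A=B+iC$, where $B$ and $C$ are real, symmetric and positive semidefinite. Such systems occur in eddy current computations, among other places. The two parts describe different physical effects, so they may differ greatly both in norm and in the price of a matrix–vector product.

Krylov solvers such as COCG [17] use the two parts equally often. The MHSS iteration [1] treats them separately, but requires real linear solves. Bertolazzi and Frego [2] replaced the solve with $B+C$ by a polynomial in that matrix, which gives a method that accesses $B$ and $C$ through products alone. They balanced inner and outer work by a rough cost estimate. Behind that estimate lies a basic question: *how many products with $B$ and how many with $C$ are needed, and how should they be interleaved?*

For a single positive definite matrix the Chebyshev iteration is optimal [14]. Lower bounds of the right order are now known for randomized methods and for nonsymmetric matrices [3, 7]. For a sum of two convex terms with smoothness constants $L_1,L_2$ and strong convexity $\mu$, gradient sliding [12, 13] uses term $j$ only $O(\sqrt{L_j/\mu}\,\log(1/\varepsilon))$ times. Accelerated splittings into symmetric and skew-symmetric parts are given in [4]. These results are optimal up to constant factors. They do not say whether saving products with one part must cost products with the other. Exactly optimal methods are known for a single smooth strongly convex function [16], but to my knowledge not for separately applied matrices.

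The aim here is to give the exact answer for all methods whose order of products is fixed in advance. This includes Krylov solvers, polynomial preconditioners, and inner–outer schemes with prescribed numbers of inner steps. The results are the following.

* For every such order, the minimax error is determined exactly and is approached by a short recurrence (Theorem 1.4).
* For a real sum of two matrices, the periodic order has the optimal rate for every integer ratio of the counts (Theorem 5.2). Alternation improves on the worst case of conjugate gradients, and for equal budgets it is optimal even among adaptive and random orders (Corollary 5.3).
* For ill-conditioned problems with widely different norms there is a true trade-off, which is computed for $B+C$ and for $B+iC$ (Corollaries 5.5 and 6.2).
* For $m$ real summands with prices $c_j$, the least cost in the ill-conditioned limit is proportional to $\big(\sum_j(c_j^2L_j)^{1/3}\big)^{3/2}$, up to a factor $\sqrt3$ (Theorem 5.6).

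Several ideas are borrowed. Turning a dual certificate into a method follows Drori and Taylor [9]. The certificates are related to the exponential weights of Combes and Thomas [6]. The splitting of the norm in Section 2 was suggested by the scheme of Eyre and Milton [10]. The reduction of randomized methods to block Krylov spaces adapts Chewi et al. [5]. The angle count in Section 5.2 is the one in Galperin's problem of colliding blocks [11].

The paper is organized as follows. Section 1.1 states the model and the main theorem. Section 2 gives the recurrence and Section 3 the lower bound. Section 4 rescales the convex program into a billiard problem. Sections 5 and 6 optimize the order in the real and complex cases. Section 7 treats polynomial preconditioning, and Section 8 concludes.

### 1.1. Methods with a prescribed order

Arithmetic is exact, $\langle u,v\rangle=v^*u$, and $\|\cdot\|$ is the Euclidean norm.

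**Assumption 1.1.** The matrix is
$$A=\nu I+\sum_{j=1}^m z_jX_j,\qquad 0\preceq X_j\preceq I .$$
The Hermitian matrices $X_j$ are unknown and of arbitrary size. The complex numbers $\nu$ and $z_j\ne0$ are known, and $\nu+\sum_j z_jt_j\neq0$ for all $t\in[0,1]^m$.

Then $v^*Av\ne0$ for $v\neq0$, so $A$ is invertible. If the spectra of $B$ and $C$ lie in $[\mu_B,\mu_B+L_1]$ and $[\mu_C,\mu_C+L_2]$, then $B+iC$ corresponds to $\nu=\mu_B+i\mu_C$, $z_1=L_1$, $z_2=iL_2$. No commutativity is assumed.

**Definition 1.2.** An *order* is a sequence $J=(j_1,\dots,j_n)$ in $\{1,\dots,m\}$. A method *follows* $J$ if it receives $b$, obtains at step $k$ the product of $X_{j_k}$ with a vector of its choice, and finally returns a vector $\hat x$. Its choices may depend in any measurable way on the data received. The number $E(J)$ is the infimum, over these methods, of the worst case of $\|x-\hat x\|/\|x\|$, where $x=A^{-1}b\neq0$.

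**Definition 1.3.** Let $\omega_0=0$ and $\omega_1,\dots,\omega_{n+1}\in\mathbb C$. Let $\gamma^0,\dots,\gamma^n\in\mathbb C^m$ have entries with positive real part, and let $\gamma^k$ differ from $\gamma^{k-1}$ at most in entry $j_k$. The *slack* of stage $k$ is
$$\sigma_k(\omega)=1+2\operatorname{Re}(\nu\omega)-\sum_{j=1}^m\frac{|z_j\omega-\gamma_j^k|^2}{2\operatorname{Re}\gamma^k_j}.\tag{1}$$
These data are a *certificate* for $J$ if
$$\sigma_k(\omega_k)\ge0\quad(0\le k\le n),\qquad \sigma_{k-1}(\omega_k)\ge0\quad(1\le k\le n).\tag{2}$$
Its *value* is $\sigma_n(\omega_{n+1})$, and $V(J)$ is the supremum of the values.

The slack is jointly concave in $(\omega,\gamma)$. Hence $V(J)$ is the value of a convex program in $2n+m+1$ complex unknowns, independent of the size of $A$. Taking all $\omega_k=0$ and small real $\gamma_j^k$ shows that (2) is strictly feasible and that $V(J)\ge1$.

**Theorem 1.4.** Under Assumption 1.1, every order $J$ satisfies
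$$E(J)=V(J)^{-1/2}.$$
More precisely:

(a) For every $\varepsilon>V(J)^{-1/2}$, Algorithm 1 below, with coefficients independent of the $X_j$ and of $b$, follows $J$ and gives $\|x-\hat x\|\le\varepsilon\|x\|$. It stores $O(m)$ vectors and uses no inner products.

(b) For every integer $q\ge1$ and every $0<\delta<1$ there is a random instance, with real symmetric $X_j$, with the following property. Every randomized method that follows $J$, even with $q$ vectors per step, has $\|x-\hat x\|\ge(1-\delta)V(J)^{-1/2}\|x\|$ with probability at least $1-\delta$.

## 2. Iterative solution of the split linear system

The recurrence carries vectors $s$ and $p_j,r_j,f_j$, together with the current scalars $\omega$ and $\gamma_j$. At any moment,
$$a_j=2\operatorname{Re}\gamma_j,\qquad \eta_j=z_j\omega-\gamma_j,\qquad \sigma=1+2\operatorname{Re}(\nu\omega)-\sum_j\frac{|\eta_j|^2}{a_j}.$$

> **Algorithm 1. Solver associated with a certificate.**
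>
> Set all vectors to zero, $\omega\leftarrow0$ and $\gamma\leftarrow\gamma^0$. Call SHIFT$(\omega_1)$.
> For $k=1,\dots,n$, call PRODUCT$(j_k,\gamma^k_{j_k})$ and then SHIFT$(\omega_{k+1}-\omega_k)$.
> Return $\hat x=s$.
>
> **SHIFT$(\Delta)$**
> 1. $\chi\leftarrow\sum_jz_j\bar\eta_j/a_j-\nu$ and $\varrho\leftarrow b-\sum_jz_j(f_j+r_j/a_j)$.
> 2. $s\leftarrow(\sigma s+\Delta\varrho)/(\sigma-\Delta\chi)$.
> 3. $r_j\leftarrow r_j+\overline{z_j\Delta}\,s$ for all $j$, and $\omega\leftarrow\omega+\Delta$.
>
> **PRODUCT$(j,\gamma')$.** The index $j$ is omitted, and $a'=2\operatorname{Re}\gamma'$, $\eta'=z\omega-\gamma'$.
> 1. $p^-\leftarrow r/\bar\eta$ and $p^+\leftarrow(r+ap)/(\bar\eta+a)$.
> 2. $\pi^-\leftarrow|\eta|^2/a$, $\ \pi^+\leftarrow|\eta+a|^2/a$, and $\delta\leftarrow|\eta'|^2/a'-\pi^-$.
> 3. If $\delta\ge0$, then $p^\pm\leftarrow(\pi^\pm p^\pm+\delta s)/(\pi^\pm+\delta)$.
> 4. $p\leftarrow p^++(\bar\eta'/a')(p^+-p^-)$ and $r\leftarrow\bar\eta'p^-$.
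> 5. If $\delta\ge0$, then $f\leftarrow Xp$. Otherwise $y\leftarrow X(p^+-p^-)$, $\ f\leftarrow f+(\bar\eta'/a'-\bar\eta/a)y$, and $s\leftarrow\big(\sigma s-\delta(p^-+y)\big)/(\sigma-\delta)$.
> 6. $\gamma\leftarrow\gamma'$.

Each call of PRODUCT uses one matrix–vector product, and SHIFT uses none. Call a certificate *regular* if its value is positive, the inequalities (2) are strict, and $\eta\neq0$, $\eta+a\neq0$ in every call of PRODUCT.

**Lemma 2.1.** For a regular certificate, Algorithm 1 is well defined and
$$\sigma_n(\omega_{n+1})\,\|x-\hat x\|^2\le\|x\|^2 .$$

*Proof.* For each $j$ introduce the seminorms $\|v\|_{j,+}^2=\langle X_jv,v\rangle$ and $\|v\|_{j,-}^2=\langle(I-X_j)v,v\rangle$. Their squares add up to $\|v\|^2$. Put
$$y_j^-=\bar\eta_jx-r_j,\qquad y_j^+=y_j^-+a_j(x-p_j),$$
$$\mathcal E=\sigma\|x-s\|^2+\sum_j\frac{\|y_j^+\|_{j,+}^2+\|y_j^-\|_{j,-}^2}{a_j}.$$
Initially $y_j^-=-\bar\gamma_jx$ and $y_j^+=\gamma_jx$, so $\mathcal E=\|x\|^2$. It suffices to show that both procedures preserve $f_j=X_jp_j$ and do not increase $\mathcal E$.

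*SHIFT.* Let $S=\sum_j|z_j|^2/a_j$. The new slack is $\sigma'=\sigma-2\operatorname{Re}(\Delta\chi)-S|\Delta|^2$. Hence
$$2\operatorname{Re}(\sigma-\Delta\chi)=\sigma+\sigma'+S|\Delta|^2>0,\tag{3}$$
and the division is legitimate. From $Ax=b$ and $f_j=X_jp_j$,
$$F:=\sum_j\frac{z_j}{a_j}\big(X_jy_j^++(I-X_j)y_j^-\big)=\sum_jz_j\Big(X_j(x-p_j)+\frac{y_j^-}{a_j}\Big)=\chi x+\varrho .$$
Let $e$ and $e'$ be the values of $x-s$ before and after the call. Line 2 says that $\Delta F=\sigma e-(\sigma-\Delta\chi)e'$. Line 3 adds $\overline{z_j\Delta}\,e'$ to both $y_j^+$ and $y_j^-$. Using (3), the change of $\mathcal E$ is
$$2\operatorname{Re}\langle\Delta F,e'\rangle+(S|\Delta|^2+\sigma')\|e'\|^2-\sigma\|e\|^2=-\sigma\|e-e'\|^2\le0 .$$

*PRODUCT.* After lines 1 and 2, term $j$ of $\mathcal E$ equals
$$\pi^+\|x-p^+\|_+^2+\pi^-\|x-p^-\|_-^2 .\tag{4}$$
The difference $\pi^+-\pi^-=2\operatorname{Re}(z\omega)$ does not depend on $\gamma$. Therefore, by line 4, the new term $j$ has the form (4) with the current $p^\pm$ and the weights $\pi^\pm+\delta$. The new slack is $\sigma-\delta>0$.

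If $\delta\ge0$, split $\delta\|x-s\|^2$ into $\delta\|x-s\|_+^2+\delta\|x-s\|_-^2$. Convexity of the squared seminorms and line 3 show that $\mathcal E$ does not increase.

If $\delta<0$, term $j$ decreases by
$$|\delta|\big(\|x-p^+\|_+^2+\|x-p^-\|_-^2\big)\ge|\delta|\,\|X(x-p^+)+(I-X)(x-p^-)\|^2=|\delta|\,\|x-p^--y\|^2 .$$
The inequality holds because the row $[X^{1/2},(I-X)^{1/2}]$ has norm one. Convexity and the update of $s$ again show that $\mathcal E$ does not increase. In this case the old $p$ equals $p^++(\bar\eta/a)(p^+-p^-)$, so line 5 restores $f=Xp$. ∎

*Proof of Theorem 1.4(a).* The strict certificates form a nonempty open convex set which is dense in the set of all certificates. The conditions $\eta=0$ and $\eta+a=0$ define nowhere dense sets. Thus there is a regular certificate with value greater than $\varepsilon^{-2}$, and Lemma 2.1 applies. ∎

## 3. Optimality of the recurrence

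The multipliers of the convex program give a small hard instance. Let $e_0,\dots,e_{n+1}$ be the standard basis of $\mathbb C^{n+2}$.

**Lemma 3.1.** If $V=V(J)<\infty$, there are Hermitian matrices $0\preceq X_j\preceq I$ of size $n+2$ and a vector $x\neq0$ such that

1. $Ax$ is a multiple of $e_0$;
2. $X_{j_k}$ maps $\operatorname{span}(e_0,\dots,e_{k-1})$ into $\operatorname{span}(e_0,\dots,e_k)$, for $1\le k\le n$;
3. $|x_{n+1}|^2\ge\|x\|^2/V$.

*Proof.* If finitely many finite concave functions on a convex set are never all positive, then some nontrivial nonnegative combination of them is everywhere nonpositive [15, Theorem 21.1]. Apply this to the functions in (2) and to $\sigma_n(\omega_{n+1})-V$. It gives weights $w_k^\pm\ge0$, not all zero, such that
$$\sum_{k=0}^nw_k^+\sigma_k(\omega_k)+\sum_{k=1}^{n+1}w_k^-\sigma_{k-1}(\omega_k)\le Vw_{n+1}^-\tag{5}$$
for all $(\omega,\gamma)$ as in Definition 1.3, whether or not (2) holds. Put $w_0^-=w_{n+1}^+=0$ and $w_k=w_k^++w_k^-$.

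A *block* of matrix $j$ is an integer interval $Q=[l,l']$ between consecutive elements of $\{0,n+1\}\cup\{k:j_k=j\}$. Each block has one free parameter $\gamma_Q$. Write $z_Q=z_j$. Define $w_l^Q=w_l^+$, $\ w^Q_{l'}=w^-_{l'}$, $\ w_k^Q=w_k$ for $l<k<l'$, and $w_k^Q=0$ outside $Q$. For each $j$, the $w_k^Q$ of its blocks add up to $w_k$. The left side of (5) is
$$\sum_kw_k+\Big[2\operatorname{Re}\sum_k\nu w_k\omega_k-\sum_Q\sum_kw_k^Q\frac{|z_Q\omega_k-\gamma_Q|^2}{2\operatorname{Re}\gamma_Q}\Big].$$
The bracket is positively homogeneous in $(\omega,\gamma)$. Hence it is never positive, and
$$\sum_kw_k\le Vw_{n+1}.\tag{6}$$

Fix $\omega$ and a block $Q$. Let $\zeta_k=z_Q\omega_k$ and $v=v^Q=\big(\sqrt{w_k^Q}\big)_k$. We claim that there is a matrix $0\preceq R\preceq I$, supported on $Q\times Q$, such that
$$\inf_{\operatorname{Re}\gamma>0}\sum_kw^Q_k\frac{|\zeta_k-\gamma|^2}{2\operatorname{Re}\gamma}=-2\operatorname{Re}\sum_k\zeta_kv_k(Rv)_k .\tag{7}$$
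This is trivial if $v=0$. Otherwise let $c$ be the weighted mean of the $\operatorname{Im}\zeta_k$, and let $y_k=\overline{(\zeta_k-ic)}\,v_k$. Minimizing over $\operatorname{Im}\gamma$ and then over $\operatorname{Re}\gamma$ shows that the infimum is $\|v\|\|y\|-\sum_kw_k^Q\operatorname{Re}\zeta_k$. The product $\langle y,v\rangle$ is real. So, if $y\neq0$, a Householder reflection or the identity $H$ on $\mathbb C^Q$ maps $v$ to $\|v\|y/\|y\|$. If $y=0$, take $H=0$. In both cases $\operatorname{Re}\sum_k\zeta_kv_k(Hv)_k=\|v\|\|y\|$, and $R=(I-H)/2$ gives (7).

Now let each $R_Q$ range over all matrices $0\preceq R_Q\preceq I$ supported on $Q\times Q$. The vectors with entries
$$\phi_k=\nu w_k+\sum_Qz_Qv_k^Q(R_Qv^Q)_k,\qquad1\le k\le n+1,$$
form a compact convex set. By (7) and the sign of the bracket, for every $\omega$ this set contains a point with $\operatorname{Re}\sum_k\omega_k\phi_k\le0$. By the separation theorem it contains the origin. Fix matrices $R_Q$ that give $\phi=0$.

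Let $x_k=\sqrt{w_k}$ and $D_Q=\operatorname{diag}\big(\sqrt{w_k^Q/w_k}\big)$, with entry zero when $w_k=0$. Define
$$X_j=\sum_{Q\text{ block of }j}D_QR_QD_Q .$$
Then $0\preceq X_j\preceq\sum_QD_Q^2\preceq I$, and $D_Qx=v^Q$. For $k\ge1$ it follows that $\sqrt{w_k}(Ax)_k=\phi_k=0$. If $w_k=0$, then $(Ax)_k=0$ directly. This proves 1. A block of matrix $j_k$ that contains an index smaller than $k$ ends no later than $k$, which proves 2. Finally, 3 is (6). ∎

*Proof of Theorem 1.4(b).* Assume $V<\infty$, since otherwise there is nothing to prove. First make the instance of Lemma 3.1 real. Replace $X_j$ by
$$\begin{pmatrix}\operatorname{Re}X_j&-\operatorname{Im}X_j\\ \operatorname{Im}X_j&\operatorname{Re}X_j\end{pmatrix},$$
with entrywise real and imaginary parts, and replace $x$ and $b=Ax$ by their images under $v\mapsto(v,-iv)/\sqrt2$. This isometry intertwines the old and new matrices. Let $M=2n+4$, and let $K_k\subset\mathbb R^M$ be spanned by the coordinates $0,\dots,k$ of both halves. Then $X_{j_k}K_{k-1}\subset K_k$, the real and imaginary parts of $b$ lie in $K_0$, and $\|P_{K_n^\perp}x\|\ge V^{-1/2}\|x\|$.

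Fix a unit vector $u\in\mathbb R^d$ and draw a Haar orthogonal matrix $O$ of size $Md$. The random instance has matrices $O(X_j\otimes I_d)O^T$ and right-hand side $O(b\otimes u)$. Condition on the random choices of the method, and regard each complex vector as two real ones.

Reveal $O$ gradually, on a growing subspace $U$. At the start, $U$ is spanned by the real and imaginary parts of $b\otimes u$. Given what has been revealed, $O$ is uniform among the orthogonal matrices with the known restriction to $U$.

When the method submits a vector $v$, the component of $O^Tv$ in $U$ is known. The component in $U^\perp$ has a uniform direction, so it can be generated as a multiple of the projection on $U^\perp$ of a fresh standard Gaussian vector. At step $k$, first add to $U$ the vectors $O^Tv$ for all submitted $v$. Then add their images under $X_{j_k}\otimes I$, and reveal $O$ on these images. Treat the output as two more submitted vectors, without images.

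At most $p=2qn+2$ independent Gaussian vectors are used, and they may be drawn beforehand. View them as $M\times d$ matrices, and let $G\subset\mathbb R^d$ be the span of all their rows. By induction, after step $k$,
$$U\subset K_k\otimes u+\mathbb R^M\otimes G .$$
Hence the projector $P_{K_n^\perp}\otimes P_{G^\perp}$ annihilates $O^T\hat x$. The error is therefore at least $V^{-1/2}\|x\|\,(1-\|P_Gu\|^2)^{1/2}$. The law of $G$ is rotation invariant, so $\mathbb E\|P_Gu\|^2\le Mp/d$. For $d\ge Mp/\delta^2$, Markov's inequality completes the proof. ∎

## 4. Scaling the certificates

In this section and the next,
$$A=\mu I+\sum_{j=1}^mB_j,\qquad0\preceq B_j\preceq L_jI,\quad\mu>0,\tag{8}$$
so that $\nu=\mu$ and $z_j=L_j$. On a logarithmic scale, a certificate becomes a motion inside a fixed convex set.

**Definition 4.1.** A *table* is a compact convex set $T\subset\mathbb R^m$ with the origin in its interior, invariant under a change of sign of any coordinate. A *path* for $J$ in $T$ consists of reals $\theta_0,\dots,\theta_{n+1}$ and vectors $u^0,\dots,u^n\in\mathbb R^m$, where $u^k$ differs from $u^{k-1}$ at most in entry $j_k$, and
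$$\theta_k\mathbf 1-u^k\in T,\qquad\theta_{k+1}\mathbf 1-u^k\in T\qquad(0\le k\le n).$$
Its *gain* is $\theta_{n+1}-\theta_0$, and $\Theta_T(J)$ is the largest gain.

Thus the point $\xi=\theta\mathbf 1-u$ moves freely along the diagonal direction, while a move parallel to axis $j$ costs one product with $B_j$. The table of (8) is
$$T_\mu=\Big\{\xi:\ \sum_jL_j(\cosh\xi_j-1)\le2\mu\Big\}.$$

**Lemma 4.2.** Let $\Theta=\Theta_{T_\mu}(J)$ and $\Lambda=2\mu+\sum_jL_j$. Then
$$\frac{2\mu}{e\Lambda(1+\Theta)}\,e^{\Theta}\le V(J)\le e^\Theta .$$

*Proof.* The conjugate of a certificate is a certificate with the same value. By concavity, only real certificates of positive value need to be considered. With $\tau_j=\gamma_j/L_j>0$,
$$\sigma(\omega)=1+2\mu\omega-\sum_jL_j\frac{(\omega-\tau_j)^2}{2\tau_j}.\tag{9}$$
Put $\tilde\omega=\omega+1/(2\mu)$ and $\tilde\tau_j=\tau_j+1/(2\mu)$. Then $\sigma\ge0$ implies
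$$\sum_jL_j\frac{(\tilde\omega-\tilde\tau_j)^2}{2\tilde\tau_j}\le2\mu\tilde\omega ,$$
and in particular $\tilde\omega>0$. Dividing by $\tilde\omega$ shows that $\theta=\log\tilde\omega$, $u_j=\log\tilde\tau_j$ is a path in $T_\mu$. The value is at most $2\mu\tilde\omega_{n+1}=e^{\theta_{n+1}-\theta_0}$.

Conversely, take an optimal path with $\theta_0=0$ and multiply it by $1-\delta$, where $\delta=1/(1+\Theta)$. Set $\tau_j^k=e^{u_j^k}/\Lambda$, and $\omega_k=e^{\theta_k}/\Lambda$ for $k\ge1$. By (9) and the convexity of $\cosh$, every slack evaluated at $\omega_k$, $k\ge1$, in Definition 1.3 is at least $1+2\mu\delta\omega_k$. Also $\sigma_0(0)\ge1-\sum_jL_j\cosh(u_j^0)/\Lambda\ge0$. This is a certificate with value at least $2\mu\delta e^{(1-\delta)\Theta}/\Lambda$. ∎

Give a price $c_j>0$ to a product with matrix $j$, and write $c(J)=\sum_kc_{j_k}$. Let $c_{\min}(\varepsilon)$ be the least $c(J)$ with $E(J)\le\varepsilon$. For a table $T$ define
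$$\mathcal C(T)=\inf_J\frac{2\big(c(J)+2\sum_jc_j\big)}{\Theta_T(J)} .\tag{10}$$
Two paths can be joined with $2m$ products and no loss of gain: move $\xi$ to the origin one coordinate at a time, and then to the next starting point. Repeating a nearly optimal path shows that the least price of a gain $\Theta\to\infty$ is $(\mathcal C(T)+o(1))\Theta/2$. Theorem 1.4 and Lemma 4.2 give
$$c_{\min}(\varepsilon)=(\mathcal C(T_\mu)+o(1))\log(1/\varepsilon),\qquad\varepsilon\to0.\tag{11}$$

The quantity $\mathcal C(T)$ does not increase when $T$ grows, and $\mathcal C(\lambda T)=\mathcal C(T)/\lambda$. For fixed $L_j$ and $\mu\to0$,
$$(1-o(1))\,T^\circ_\mu\subset T_\mu\subset T_\mu^\circ:=\Big\{\xi:\ \sum_jL_j\xi_j^2\le4\mu\Big\}.\tag{12}$$

## 5. Choice of the order for a real sum

### 5.1. Two matrices

Let $T\subset\mathbb R^2$ be a table and $h_j=\max_T\xi_j$. The *offset* of stage $k$ is $d_k=u_2^k-u_1^k$. A product of type 2 can change the offset from $d$ to $d'$ exactly when $(d,d')$ belongs to
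$$S=\{(d,d'):\ (\xi,\xi-d)\in T\text{ and }(\xi,\xi-d')\in T\text{ for some }\xi\in\mathbb R\}.$$
Let $2g_k$ be the largest increase of the offset in $k$ consecutive steps of type 2. Extend $g_k$ to a function $g(r)$, $r\ge0$, by linear interpolation.

**Lemma 5.1.** The sequence $g_k$ is nondecreasing and concave, and
$$g_0=0,\qquad g_1=h_2,\qquad g_{k+1}=\max\{d:(g_{k-1},d)\in S\}.\tag{13}$$
If $J$ has $n_1$ products of type 1 and $n_2$ of type 2, then
$$\tfrac12\Theta_T(J)\le\min\Big\{(n_1+1)h_1,\ (n_1+1)\,g\Big(\frac{n_2}{n_1+1}\Big)+h_2\Big\}.\tag{14}$$
If $J$ consists of $n$ periods, each with $k\ge1$ products of type 2 and then one of type 1, then
$$\tfrac12\Theta_T(J)\ge n\min\{g_k,h_1\}-h_2.\tag{15}$$

*Proof.* The set $S$ is compact, convex and invariant under $(d,d')\mapsto(-d',-d)$. It contains $(d',d')$ whenever it contains $(d,d')$, so $g_k$ is nondecreasing. The choice $\xi=0$ gives $g_1=h_2$. Averaging an optimal sequence with its reversed negative gives an antisymmetric optimal sequence, which goes from $-g_k$ to $g_k$.

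Take such a sequence with $k+1$ steps, and let $d$ be its penultimate entry. Its inner $k-1$ steps go from $-d$ to $d$, so $d\le g_{k-1}\le g_{k+1}$. Both $(d,g_{k+1})$ and $(g_{k+1},g_{k+1})$ lie in $S$, hence so does $(g_{k-1},g_{k+1})$. Thus $k$ steps lead from $-g_{k-1}$ to $g_{k+1}$, which is the concavity inequality. Conversely, if $(g_{k-1},d')\in S$, then $k+1$ steps lead from $-d'$ to $d'$. This proves (13).

The gain of a path differs from $u_j^{\rm last}-u_j^0$ by at most $2h_j$, for $j=1,2$. A step of type 1 changes $u_1$ by at most $2h_1$, which gives the first bound in (14). The change of $u_2$ is the sum of the changes of the offset over $n_1+1$ runs of type 2, some possibly empty. Jensen's inequality gives the second bound.

For (15), let $\bar g=\min\{g_k,h_1\}$. A scaled optimal sequence goes from $-\bar g$ to $\bar g$ in $k$ steps. One step of type 1, from $\xi=(\bar g,0)$ to $\xi=(-\bar g,0)$, restores the offset. Each period therefore increases $u_2$ by $2\bar g$. ∎

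**Theorem 5.2.** Consider (8) with $m=2$. Let $h_j$ and $g_k$ refer to $T_\mu$, so that $\cosh h_j=1+2\mu/L_j$, and let $k\ge1$ be an integer. Every order with $n_2\le kn_1$ satisfies
$$\log\frac1{E(J)}\le(n_1+1)\min\{g_k,h_1\}+h_2 .$$
The periodic order with $k$ products with $B_2$ for each product with $B_1$ satisfies, as $n_1\to\infty$,
$$\log\frac1{E(J)}\ge n_1\min\{g_k,h_1\}-O(\log n_1).$$

*Proof.* Combine Theorem 1.4 with Lemmas 4.2 and 5.1. ∎

**Corollary 5.3.** Alternating the products with $B_1$ and $B_2$ gives the asymptotic convergence factor
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=1+\frac{\max\{L_1,L_2\}}{\mu},$$
per pair of products. Among methods that use at most $n$ products with each matrix, none has a smaller factor as $n\to\infty$, even with an adaptive or random order.

*Proof.* Take $k=1$, and note that $e^{-h_j}$ is the Chebyshev factor for the condition number $1+L_j/\mu$. For the lower bound, set one of the two matrices equal to zero. Any method then follows the only possible order for $m=1$, whose gain is at most $2(n+1)h_j$. Theorem 1.4(b) and Lemma 4.2 apply. ∎

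The worst case of conjugate gradients on the same class has $\kappa=1+(L_1+L_2)/\mu$, as proportional matrices $B_1,B_2$ show. The last argument also shows that, for small $\mu$, every method needs asymptotically at least
$$n_j^*=\tfrac12\sqrt{L_j/\mu}\,\log(1/\varepsilon)$$
products with $B_j$ in the worst case.

### 5.2. The ill-conditioned limit

By (12), the table is asymptotically an ellipse with semi-axes $2\sqrt{\mu/L_j}$. For an ellipse, recurrence (13) is a rotation.

**Lemma 5.4.** Let $T=\{\xi_1^2/h_1^2+\xi_2^2/h_2^2\le1\}$ and $\beta=\arctan(h_2/h_1)$. Then
$$g_k=\frac{h_1}{\cos\beta}\,\sin\big(\min\{k\beta,\pi/2\}\big).\tag{16}$$
Moreover, as $\beta\to0$, uniformly in the prices,
$$\mathcal C(T)=\big(1+O(\sqrt\beta)\big)\,\mathcal M,\qquad \mathcal M=\min_{0<\alpha\le\pi/2}\frac{c_1/h_1+\alpha c_2/h_2}{\sin\alpha}.\tag{17}$$

*Proof.* Write the offset as $d=h_1\sin\varphi/\cos\beta$ with $|\varphi|\le\pi/2$. On the chord $\xi_1-\xi_2=d$, the coordinate $\xi_1$ ranges from $h_1\sin(\varphi-\beta)$ to $h_1\sin(\varphi+\beta)$. Two such ranges meet exactly when $|\varphi-\varphi'|\le2\beta$. With (13) this gives (16).

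Given $J$, put $\alpha=\min\{\beta n_2/(n_1+1),\pi/2\}$. By (14), (16) and the concavity of the sine,
$$\tfrac12\Theta_T(J)-h_2\le(n_1+1)h_1\frac{\sin\alpha}{\cos\beta}.$$
Since $1/\beta\ge h_1/h_2$,
$$c(J)+c_1\ge(n_1+1)\Big(c_1+\frac{\alpha c_2}{\beta}\Big)\ge(n_1+1)h_1\mathcal M\sin\alpha .$$
Letting the gain tend to infinity gives $\mathcal C(T)\ge\mathcal M\cos\beta$.

Conversely, let $\alpha$ attain $\mathcal M$. Take $\alpha'=\max\{\alpha,\sqrt\beta\}$ and $k=\lceil\alpha'/\beta\rceil\le(1+\sqrt\beta)\alpha'/\beta$. By (15), $\mathcal C(T)\le(c_1+kc_2)/(h_1\sin\alpha')$. The upper bound follows because $\sin\alpha'\ge\sin\alpha$ and $\alpha'/\sin\alpha'\le(1+O(\beta))\alpha/\sin\alpha$. ∎

Equations (11), (12) and (17) give the trade-off.

**Corollary 5.5.** Consider (8) with $m=2$. Let $\varepsilon\to0$, then $\mu\to0$, then $L_2/L_1\to\infty$. Among orders fixed in advance,
$$c_{\min}(\varepsilon)\sim\min_{0<\alpha\le\pi/2}\Big(c_1\frac{n_1^*}{\sin\alpha}+c_2\frac{\alpha\,n_2^*}{\sin\alpha}\Big).$$

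The optimal angle solves $\tan\alpha-\alpha=c_1n_1^*/(c_2n_2^*)$. For a fixed $\alpha$, the corresponding order has about $\alpha\sqrt{L_2/L_1}$ products with $B_2$ between consecutive products with $B_1$. Some values are listed below.

| $\alpha$ | $\pi/6$ | $\pi/4$ | $1$ | $\pi/3$ | $\pi/2$ |
|---|---|---|---|---|---|
| $n_1/n_1^*$ | 2 | 1.414 | 1.188 | 1.155 | 1 |
| $n_2/n_2^*$ | 1.047 | 1.111 | 1.188 | 1.209 | 1.571 |

In this limit the two separate optima cannot be attained together by a prescribed order. The column $\alpha=1$ also shows that adaptive or random orders can improve the cost by at most the factor $1/\sin1<1.19$.

### 5.3. Many matrices

**Theorem 5.6.** Consider (8) with any $m$, and put $\mathcal S=\big(\sum_j(c_j^2L_j)^{1/3}\big)^{3/2}$. As $\varepsilon\to0$ and then $\mu\to0$, among orders fixed in advance,
$$\Big(\frac1{\sqrt3}-o(1)\Big)\frac{\mathcal S}{2\sqrt\mu}\le\frac{c_{\min}(\varepsilon)}{\log(1/\varepsilon)}\le(1+o(1))\frac{\mathcal S}{2\sqrt\mu}.$$

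*Proof.* By (11) and (12) it suffices to work in $T_\mu^\circ$. Let $n_j$ be the counts and $N_j=n_j+1$.

Suppose that $\sum_jL_j/N_j^2\le16\mu/\Theta^2$. For each $j$, divide $[0,\Theta]$ into $N_j$ equal cells. As $\theta$ increases, let $u_j$ be the midpoint of the current cell. Then $|\theta-u_j|\le\Theta/(2N_j)$, so this is a path of gain $\Theta$ with the given counts.

Conversely, take a path of gain $\Theta$. Every $\theta\in(\theta_0,\theta_{n+1})$ lies between $\theta_k$ and $\theta_{k+1}$ for some $k$, and then $\sum_jL_j(\theta-u_j^k)^2\le4\mu$ by convexity. The entry $u_j^k$ takes at most $N_j$ values. The mean squared distance from an interval of length $\Theta$ to a set of $N_j$ points is at least $\Theta^2/(12N_j^2)$. Averaging over $\theta$ gives $\sum_jL_j/N_j^2\le48\mu/\Theta^2$.

Finally, Hölder's inequality gives $\mathcal S\le\big(\sum_jc_jN_j\big)\big(\sum_jL_j/N_j^2\big)^{1/2}$, with equality when $N_j\propto(L_j/c_j)^{1/3}$. ∎

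For the Chebyshev iteration on the assembled sum, $\mathcal S$ is replaced by $\big(\sum_jc_j\big)\big(\sum_jL_j\big)^{1/2}$, which can be larger by an arbitrary factor.

## 6. Choice of the order for the complex system

Let $A=B+iC$ with
$$\mu_BI\preceq B\preceq(\mu_B+L_1)I,\qquad\mu_CI\preceq C\preceq(\mu_C+L_2)I,$$
where $\nu=\mu_B+i\mu_C=te^{i\vartheta}$, $\ t>0$ and $0\le\vartheta\le\pi/2$. For $0<\psi<\pi/2$ define
$$T^\psi=\Big\{\xi:\ \frac{L_1\xi_1^2}{\cos\psi}+\frac{L_2\xi_2^2}{\sin\psi}\le4\cos(\vartheta-\psi)\Big\},\qquad\mathcal C_*=\inf_\psi\mathcal C(T^\psi).$$
These tables are uniformly bounded, so $\mathcal C_*>0$.

**Theorem 6.1.** Fix $L_1,L_2,\vartheta$ and the prices. As $\varepsilon\to0$ and then $t\to0$, among orders fixed in advance,
$$c_{\min}(\varepsilon)\sim\mathcal C_*\,t^{-1/2}\log(1/\varepsilon).$$

*Proof.* With $\tau_j=\gamma_j/z_j$, the slack is
$$\sigma(\omega)=1+2\operatorname{Re}(\nu\omega)-\frac{L_1|\omega-\tau_1|^2}{2\operatorname{Re}\tau_1}-\frac{L_2|\omega-\tau_2|^2}{2\operatorname{Re}(i\tau_2)}.\tag{18}$$

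*Upper bound.* If $\omega,\tau_1,\tau_2$ are real multiples of $e^{-i\psi}$, then (18) is the real slack (9) with data $t\cos(\vartheta-\psi)$, $L_1/\cos\psi$ and $L_2/\sin\psi$. So every real certificate for these data gives a certificate for $B+iC$ with the same value. Apply (11) and (12), and optimize $\psi$.

*Lower bound.* Fix a small $\delta>0$ and a large integer $W$, and put $R=1/(\delta t)$. The implied constants below do not depend on $\delta$, $W$, $t$ or $J$. Take a certificate of positive value.

If $\sigma(\omega)\ge0$ and $|\omega|\ge R$, then (18) gives $L_j|\omega-\tau_j|^2\le6t|\omega||\tau_j|$. Hence
$$\tau_j/\omega=1+O(\sqrt t).\tag{19}$$
Let $k_0$ be the last index with $|\omega_{k_0}|<R$. If $k_0=n+1$, estimate (20) below is trivial. Otherwise the segment from $\omega_{k_0}$ to $\omega_{k_0+1}$ lies in the convex set $\{\sigma_{k_0}\ge0\}$ and contains a point of modulus $R$. By (19), $|\omega_{k_0+1}|\le2R$ for small $t$.

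Divide the remaining stages into groups of $W$ consecutive stages, the last group being possibly shorter. Let $\omega_*=|\omega_*|e^{-i\psi}$ be the first point of a group. By (19), all the $\omega$ and $\tau_j$ of the group equal $\omega_*(1+O(W\sqrt t))$. Take $t$ so small that the relative deviation is at most $\delta$.

Put $\theta=\operatorname{Re}(\omega/\omega_*)$ and $u_j=\operatorname{Re}(\tau_j/\omega_*)$. The denominators in (18) are positive, so $\cos\psi>-\delta$ and $\sin\psi>-\delta$. The inequality $\sigma\ge0$ then implies
$$\frac{L_1(\theta-u_1)^2}{\cos\psi+\delta}+\frac{L_2(\theta-u_2)^2}{\sin\psi+\delta}\le4t\big(\cos(\vartheta-\psi)+2\delta\big).$$

The angle $\psi$ lies within $O(\delta)$ of $[0,\pi/2]$. Let $\psi'$ be the nearest point of $[\sqrt\delta,\pi/2-\sqrt\delta]$. Each of $\cos\psi'$, $\sin\psi'$ and $\cos(\vartheta-\psi')$ is at least $\sin\sqrt\delta$. In passing from $\psi$ to $\psi'$, each of them either does not decrease or ends at a value at least $\cos\sqrt\delta$. Therefore $(\theta,u)$ is a path in $(1+O(\sqrt\delta))\sqrt t\,T^{\psi'}$.

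The increase of $\log|\omega|$ over the group is at most the gain of this path plus $O(W^2t)$. Bound the gain by (10) and sum over the groups:
$$\log|\omega_{n+1}|\le\log(2R)+\big(1+O(\sqrt\delta)\big)\frac{2\sqrt t\,c(J)}{\mathcal C_*}+\Big(\frac nW+1\Big)\,O\big(\sqrt t+W^2t\big).\tag{20}$$
The value of the certificate is at most $1+2t|\omega_{n+1}|$, and $n=O(c(J))$. By Theorem 1.4, $E(J)\le\varepsilon$ means $V(J)\ge\varepsilon^{-2}$. Consequently
$$\liminf_{\varepsilon\to0}\frac{\sqrt t\,c_{\min}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\mathcal C_*}{1+O(\sqrt\delta+1/W+W\sqrt t)}.$$
Let $t\to0$, and then $W\to\infty$ and $\delta\to0$. ∎

The usual setting of MHSS has $B$ definite and $C$ only semidefinite. It gives an explicit formula.

**Corollary 6.2.** Let $\mu_B=\mu>0$ and $\mu_C=0$. As $\varepsilon\to0$, then $\mu\to0$, then $L_2/L_1\to\infty$, among orders fixed in advance,
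$$c_{\min}(\varepsilon)\sim\min_{\substack{0<\alpha\le\pi/2\\0<\psi\le\pi/4}}\ \frac1{\sin\alpha}\Big(\frac{c_1n_1^*}{\cos\psi}+\frac{\alpha\,c_2n_2^*}{\sqrt{\sin\psi\cos\psi}}\Big).$$

*Proof.* Here $\vartheta=0$, and the semi-axes of $T^\psi$ are $2\cos\psi/\sqrt{L_1}$ and $2\sqrt{\sin\psi\cos\psi/L_2}$. For $\psi>\pi/4$ the table is contained in $T^{\pi/2-\psi}$, so only $\psi\le\pi/4$ matters. In that range $\tan\beta\le\sqrt{L_1/L_2}$, and (17) applies uniformly. ∎

**Remark 6.3.** When products with $B$ dominate the cost, the optimal $\psi$ tends to zero, and the optimal ratio $n_2/n_2^*$ tends to infinity. For the real sum this ratio never exceeds $\pi/2$.

## 7. Preconditioning with polynomials

The preconditioner of [2] requires solves with $B+C$ when both summands may be singular. Accordingly, assume in this section only that
$$0\preceq B\preceq L_1I,\qquad0\preceq C\preceq L_2I,\qquad B+C\succeq\mu I.\tag{21}$$
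The curve of Corollary 5.5 remains optimal on this larger class. It is attained by a polynomial in $C$ alone, which needs no estimate of $\mu$.

Let $\beta=\arctan\sqrt{L_1/L_2}$, let $k\ge1$ satisfy $k\beta\le\pi/2$, and let $\delta>0$. For $0\le\lambda\le L_2$ put
$$s(\lambda)=\frac{\sin^2k\varphi}{L_1+\lambda}+\frac{\delta}{L_1+L_2},\qquad\sin^2\varphi=\frac{L_1+\lambda}{L_1+L_2}.$$
The function $\sin^2k\varphi$ is a polynomial of degree $k$ in $\sin^2\varphi$ without constant term, so $s$ is a polynomial of degree $k-1$. Its first term is a multiple of Fejér's kernel. Chebyshev polynomials of the stiff part are used in a similar way in local time stepping [8].

**Theorem 7.1.** Under (21), the ratio $\kappa$ of the extreme eigenvalues of $s(C)(B+C)$ satisfies
$$\kappa\le(1+\delta)\Big(\frac{L_1}{\mu\sin^2k\beta}+K\Big),$$
where $K$ depends only on $L_1,L_2,k,\delta$. Hence conjugate gradients preconditioned with $s(C)$, which uses one product with $B$ and $k$ with $C$ per iteration, has asymptotic convergence factor at most
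$$\exp\Big(-(2-o(1))\sqrt{\mu/L_1}\,\sin k\beta\Big)$$
as $\mu\to0$ and then $\delta\to0$. In the same limit, no method with an order fixed in advance and $n_2\le kn_1$ improves the worst-case exponent per product with $B$ by more than the factor $\sqrt{1+L_1/L_2}$.

*Proof.* On $[0,L_2]$ one has $0<s(\lambda)(L_1+\lambda)\le1+\delta$. Thus
$$B+C\preceq L_1I+C\preceq(1+\delta)\,s(C)^{-1}.$$
Let $K$ be a Lipschitz constant of $1/s$ on $[0,L_2]$. Since $s(0)\ge\sin^2(k\beta)/L_1$,
$$s(C)^{-1}\preceq\frac{I}{s(0)}+KC\preceq\Big(\frac{L_1}{\mu\sin^2k\beta}+K\Big)(B+C).$$
This proves the bound on $\kappa$. The standard factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ gives the rate.

The class (21) contains the class (8) with $L_1-\mu$ in place of $L_1$. By Theorem 5.2, (12) and (16), the exponent of any method with $n_2\le kn_1$ is at most $(2+o(1))\sqrt{\mu/L_1}\,\sin(k\beta)/\cos\beta$. Finally, $1/\cos\beta=\sqrt{1+L_1/L_2}$. ∎

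## 8. Conclusions

For a linear combination of Hermitian matrices with known spectral intervals, the minimax error of every prescribed order of products has been determined exactly. One convex program yields both a short recurrence and a hard instance. For a given order, inner products, long memory, block products and random vectors do not improve the worst case.

For two real summands, the optimal rate is known for every integer ratio of the counts. In the ill-conditioned limit, the complex symmetric problem reduces to the real one after the choice of one angle. For ill-conditioned sums $B+C$ with widely different norms, a polynomial preconditioner in the summand of larger norm is asymptotically optimal among prescribed orders.

The results have three limitations. First, the sharp trade-off is proved for orders fixed in advance. For two real summands, Corollary 5.3 and the factor $1.19$ after Corollary 5.5 bound what other orders can gain, while for many summands random orders are known to help [18]. Second, the coupled assumption $B+C\succeq\mu I$ is treated only for the real sum, in Section 7. Third, rounding errors have not been analysed.
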